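# Probabilistic Compositional Models: how far apart equivalent structures can be

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kratochvíl proved that equivalent structures of compositional models are connected by elementary operations. For reduced structures with $n$ columns he needs at most $3n$ operations, where a run of constant transpositions moving one column counts as one operation. We show that $3n-4\sqrt n-3$ operations can be necessary, already for independent Markov chains. His bound for non-reduced structures is also asymptotically optimal as the reduced length grows.

We then allow only constant and box transpositions and count each of them. In this measure, the largest distance between equivalent reduced structures with $n\ge2$ columns is exactly
$$n^2-n-1-\sum_{k=1}^{n-2}\lceil 2\sqrt k\,\rceil ,$$
asymptotically twice the number of pairs of columns. Finding a shortest sequence of transpositions is NP-hard, and it has no polynomial-time approximation scheme unless P = NP, even for columns with at most four variables.

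*Keywords:* compositional model, equivalence problem, elementary operation, lower bound, diameter, NP-completeness

## 1. Introduction

A compositional model builds a multidimensional probability distribution from a sequence of low-dimensional ones [8]. The conditional independencies that the construction guarantees depend only on its *structure*, the sequence of the variable sets involved. These sets are called *columns*. Structures that guarantee the same independencies are *equivalent*.

Kratochvíl [10] characterized equivalence and showed how to convert a structure into any equivalent one by four elementary operations. See [9] for a later account and [11] for a related equivalence problem for parenthesized expressions. His conversion takes at most $3n$ operations for reduced structures with $n$ columns, if certain long moves of a column are counted once. Written out in transpositions of neighbouring columns, it takes at most $(n-1)^2$ steps.

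Related theories suggest that one could do much better. Equivalent Bayesian networks are connected by reversing each differently oriented arrow exactly once [3]. Two linear extensions of a partial order are connected by exchanging each inverted pair exactly once, hence in at most $\binom n2$ steps (see [4]). For perfect sequences of cliques, which are the structures of decomposable models, Hara and Takemura [7] proved connectivity under different moves. We know of no published lower bound for the conversions of [10].

This paper shows that both counts can be improved only in lower-order terms. For the count $3n$ we give an asymptotically matching example, valid even when auxiliary columns may be inserted. For conversions by transpositions alone we determine the worst case exactly, and we prove that shortest conversions are hard to find. Section 3 constructs short conversions, Section 4 constructs distant pairs, and Section 5 states the theorems.

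Some of the tools have familiar relatives. The lines of Section 3 adapt the consecutive clique orderings of interval graphs [6]. Decomposing a graph built from two orderings into circuits is standard in genome rearrangement [2]. Marc [12] recently encoded vertex covers by unavoidable extra moves in another setting, braid moves of wiring diagrams.

## 2. Basic concepts

The notions and assertions of Sections 2.1–2.3 come from [10].

### 2.1. R and S parts

A *structure* $\mathcal P=(K_1,\dots,K_n)$ is a sequence of finite sets of variables. Each column splits into
$$S^{\mathcal P}(K_i)=K_i\cap(K_1\cup\dots\cup K_{i-1}),\qquad R^{\mathcal P}(K_i)=K_i\setminus S^{\mathcal P}(K_i).$$
We omit the superscript when it is clear, and we say that $K$ *introduces* the variables of $R(K)$. A column is *trivial* if it introduces nothing. A set $U$ is *non-trivial* in $\mathcal P$ if some column contains $U$ and introduces a variable of $U$. A structure is *reduced* if no column equals the $S$-part of any column. Concatenation of sequences is written as juxtaposition.

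### 2.2. Elementary operations

Let $B$ be the right neighbour of $A$. Their exchange is

- a *constant transposition* if $R(A)\cap S(B)=\emptyset$, that is, if $R(A)\cap B=\emptyset$;
- a *box transposition* if $S(B)\setminus R(A)=S(A)$.

The word *transposition* always means one of these two. Neither condition depends on the columns to the right of $B$. The other two elementary operations are *simple reduction*, which deletes a trivial column, and *simple extension*, which inserts one.

**Assertion 2.1** ([10, Section 4.2]). *A constant transposition preserves the $S$-part of every column. A box transposition exchanges the $S$-parts of its two columns and preserves the others. The inverse of either is a transposition of the same kind.*

### 2.3. Equivalence

The *formal ratio* of a structure has the columns in its numerator and their $S$-parts in its denominator, with equal sets cancelled in pairs. We call the number of sets left in the numerator the *reduced length*.

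**Assertion 2.2** ([10, Theorem 5.3]). *Each of the following conditions is necessary and sufficient for the equivalence of two structures:*

1. *they have the same non-trivial sets;*
2. *they have the same formal ratio;*
3. *they are connected by elementary operations.*

Hence two orderings of the same columns are equivalent exactly when they have the same multiset of $S$-parts. Equivalent reduced structures are orderings of the same pairwise distinct columns, and transpositions keep a structure reduced.

### 2.4. Two distances

A *cycle* moves one column, its *traveller*, to another position by successive constant transpositions. This includes single constant transpositions and the cycles of [10, Corollaries 4.13 and 4.14].

**Definition 2.3.** For equivalent structures, $d_{\rm op}(\mathcal P,\mathcal Q)$ is the least number of cycles, box transpositions, simple reductions and simple extensions that convert $\mathcal P$ into $\mathcal Q$. For equivalent reduced structures, $d_{\rm tr}(\mathcal P,\mathcal Q)$ is the least length of a conversion consisting of transpositions only.

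**Assertion 2.4** ([10, end of Section 5]). *Equivalent structures with lengths $m_1,m_2$ and reduced length $n$ satisfy $d_{\rm op}\le3(m_1+m_2-n)$.*

The procedure of [10, Lemma 5.1] places the last of $k\ge2$ columns with at most $2k-3$ transpositions. Summing over $k$ gives $d_{\rm tr}\le(n-1)^2$.

## 3. Short conversions

In this section all structures begin with a common, possibly empty, sequence $\mathcal H$, the *head*. Its set of variables is denoted by $W$. The remaining columns form the *tail*.

### 3.1. Lines

**Definition 3.1.** A sequence $\mathcal L=(A_1,\dots,A_r)$ of distinct sets is a *line* if

- (L1) the members containing a given variable outside $W$ are consecutive;
- (L2) two members sharing a variable outside $W$ have the same intersection with $W$.

The reverse of a line is a line.

**Lemma 3.2.** *Let $\mathcal L',\mathcal L''$ be orderings of a line $\mathcal L$ with $r$ members. If $\mathcal{HL}'$ and $\mathcal{HL}''$ are equivalent to $\mathcal{HL}$, then they are connected by at most $\binom r2$ transpositions in the tail.*

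*Proof.* We first show that all structures equivalent to $\mathcal{HL}$ have the following property:

$(*)$ if $U\subseteq A_i$ for some $i$ and $U\not\subseteq W$, then $U$ is non-trivial.

Choose the variable of $U\setminus W$ whose first occurrence $A_\ell$ in $\mathcal L$ is latest. Then $U\setminus W\subseteq A_\ell$ by (L1), and $U\cap W\subseteq A_\ell$ by (L2). So $U$ is non-trivial in $\mathcal{HL}$, and Assertion 2.2 gives $(*)$.

Now sort $\mathcal L'$ into $\mathcal L$. For $k=r,r-1,\dots,2$, move $A=A_k$ to the right until it follows all $A_j$ with $j<k$. Consider one exchange, with the right neighbour $B=A_j$. If it is not constant, there is $x\in R(A)\cap B$, and $x\notin W$. We prove two inclusions.

*$S(A)\subseteq B$.* Let $y\in S(A)$. If $y\in W$, use (L2). Otherwise $y$ lies in some $A_i$ that currently precedes $A$, and $i<k$. We have $x\notin A_i$, whereas $x$ lies in all of $A_j,\dots,A_k$. Thus $i<j$, and (L1) gives $y\in A_j$.

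*$S(B)\subseteq A$.* Since $x\in S(B)$, property $(*)$ provides a column that contains $S(B)$ and introduces one of its variables. This column precedes $B$. It contains $x$, so it does not precede $A$. Hence it is $A$.

The two inclusions give $S(B)\setminus R(A)=S(A)$, so the exchange is a box transposition.

Each exchange removes one inversion with respect to $\mathcal L$. If $\mathcal L'$ and $\mathcal L''$ have $I$ such inversions in total, they are therefore connected through $\mathcal L$ in $I$ steps. The sorting used only (L1), (L2) and $(*)$, so it also works for the reverse of $\mathcal L$. That route has $2\binom r2-I$ steps. Take the shorter route. □

### 3.2. Circuits

Let $\mathcal P,\mathcal Q$ be equivalent reduced structures with head $\mathcal H$. We look for a line that can be brought to the front of both tails.

**Definition 3.3.** A line $\mathcal L$ of tail columns is *admissible* if

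- each of its variables outside $W$ is introduced by one of its members, both in $\mathcal P$ and in $\mathcal Q$;
- its members have the same multiset of $S$-parts in $\mathcal P$, in $\mathcal Q$ and in $\mathcal{HL}$.

Regard each tail column $K$ as an arc from $S^{\mathcal P}(K)$ to $S^{\mathcal Q}(K)$, in a directed multigraph whose vertices are sets of variables. The multisets of $S$-parts agree, so every vertex has equal in-degree and out-degree. Fix a partition of the arcs into directed circuits without repeated vertices. Loops are allowed.

**Lemma 3.4.** *Let $A_1,\dots,A_r$ be a circuit in which $A_i$ leads from $T_{i-1}$ to $T_i$, with $T_r=T_0$. Suppose that in one of $\mathcal P,\mathcal Q$ no member of the circuit introduces a variable of $T_0$. Then:*

1. *$T_0$ is contained in every $A_i$ and every $T_i$;*
2. *every other variable of the circuit occurs exactly in some consecutive members $A_j,\dots,A_k$, and is introduced by $A_j$ in $\mathcal P$ and by $A_k$ in $\mathcal Q$;*
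3. *$T_i=A_i\cap A_{i+1}$ for $0<i<r$.*

*Proof.* Consider the cyclic sequence $T_0,A_1,T_1,\dots,T_{r-1},A_r$. Each $T_i$ is contained in both of its neighbours. Let $x$ belong to some terms but not to all. A maximal run of terms containing $x$ begins with a column $A_j$ such that $x\notin T_{j-1}$, and ends with a column $A_k$ such that $x\notin T_k$. So $A_j$ introduces $x$ in $\mathcal P$, and $A_k$ introduces it in $\mathcal Q$. A variable is introduced only once, so there is only one run.

By the hypothesis, a variable of $T_0$ must therefore belong to all terms. The run of any other variable avoids $T_0$. All three statements follow. □

**Lemma 3.5.** *If the tail is non-empty, some admissible line contains the first tail column of $\mathcal P$ and that of $\mathcal Q$. If the head is empty and there are at least two columns, some admissible line contains the first two columns of both structures.*

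*Proof.* Let $P_1,Q_1$ be the first tail columns. List the circuit containing $P_1$ so that $A_1=P_1$. Then $T_0\subseteq W$, and Lemma 3.4 applies. The variables of the circuit outside $T_0$ are introduced in the tail, so $A_i\cap W=T_0$ for all $i$. Thus the circuit is a line. Placed directly after $\mathcal H$, it has $S$-parts $T_0,\dots,T_{r-1}$, so it is admissible.

If $Q_1=A_j$ for some $j$, then $T_j=A_j\cap W=T_0$, which forces $j=r$. Otherwise, list the circuit containing $Q_1$ so that it ends with $Q_1$. It is an admissible line for the same reasons. Each of the two circuits introduces all its own variables outside $W$, so they share no such variable, and their concatenation is an admissible line. In both cases we obtain an admissible line $\mathcal L$ that is a union of circuits, begins with $P_1$ and ends with $Q_1$.

Now let the head be empty, and let $P_2,Q_2$ be the second columns. If $Q_2\notin\mathcal L$, list its circuit so that it ends with $Q_2$. For this circuit $T_0=S^{\mathcal Q}(Q_2)\subseteq Q_1$. In $\mathcal Q$ these variables are introduced by $Q_1$, so Lemma 3.4 applies. The other variables of the circuit are introduced by its own members and therefore do not occur in $\mathcal L$. Append the circuit to $\mathcal L$. The result is a line in which the new members have $S$-parts $T_0,T_1,\dots$, so it is admissible.

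With an empty head, the $S$-parts of a line are $\emptyset$ and the intersections of neighbouring members. So the reverse of the present line is admissible too, and it ends with $P_1$. If $P_2$ is missing, append its circuit in the same way, starting with $P_2$ and using $S^{\mathcal P}(P_2)\subseteq P_1$. □

### 3.3. Recursion

Put $f(0)=0$ and
$$f(k)=\max_{1\le r\le k}\Big[\tbinom r2+2(r-1)(k-r)+f(k-r)\Big],$$
$$g(n)=\max_{2\le r\le n}\Big[\tbinom r2+2(r-2)(n-r)+f(n-r)\Big].$$
Induction gives $f(k)\le k^2$.

**Lemma 3.6.** *Equivalent reduced structures with a common head and $k$ tail columns are connected by at most $f(k)$ transpositions. Any two equivalent reduced structures with $n\ge2$ columns are connected by at most $g(n)$ transpositions. These conversions can be found in polynomial time.*

*Proof.* We use induction on $k$. Take the first line $\mathcal L$ of Lemma 3.5, and let $r$ be its length. A tail column outside $\mathcal L$ introduces no variable of $\mathcal L$. So constant transpositions bring the members of $\mathcal L$ to the front of the tail, keeping their relative order. One member is already first, so this takes at most $(r-1)(k-r)$ steps in each structure.

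The resulting structures begin with $\mathcal{HL}'$ and $\mathcal{HL}''$. No $S$-part has changed, so both beginnings are equivalent to $\mathcal{HL}$. Lemma 3.2 makes them equal in at most $\binom r2$ steps. The tails now have $k-r$ columns, and the induction hypothesis applies.

For the second bound, start with the empty head and the second line of Lemma 3.5. Two members are already in front, so the first stage takes at most $(r-2)(n-r)$ steps in each structure. Every construction used runs in polynomial time. □

Unfolding the recursion shows that $g(n)$ is the maximum of
$$\Phi=\sum_{i=0}^h\binom{r_i}2+2(r_0-2)\sum_{j=1}^h r_j+\sum_{1\le i<j\le h}2(r_i-1)r_j \tag{3.1}$$
over all $h\ge0$ and all positive integers $r_0,\dots,r_h$ with sum $n$ and $r_0\ge2$.

**Lemma 3.7.** *For $n\ge2$ we have $g(n)=n^2-n-1-\sum_{k=1}^{n-2}\lceil2\sqrt k\,\rceil$.*

*Proof.* Expanding $n^2=(\sum r_i)^2$ gives
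$$n^2-\Phi=\sum_{s=1}^{r_0}s+\sum_{j=1}^h\sum_{s=1}^{r_j}(s+2j+2).$$
Remove the terms $1$ and $2$ from the first sum, and subtract $2$ from each of the other $n-2$ terms. What remains consists of initial segments of the rows
$$(1,2,3,\dots),\qquad(3,4,5,\dots),\qquad(5,6,7,\dots),\qquad\dots$$
The $n-2$ smallest entries form initial segments of the first few rows, so they give the minimum. Exactly $\lfloor(s+1)^2/4\rfloor$ entries are at most $s$. Hence the $k$-th smallest entry is $\lceil2\sqrt k\,\rceil-1$, and
$$n^2-g(n)=3+\sum_{k=1}^{n-2}\big(\lceil2\sqrt k\,\rceil+1\big).\qquad\square$$

## 4. Distant structures

### 4.1. Interleaved Markov chains

We begin with $d_{\rm op}$. A partition of a set of integers is *non-crossing* if there are no $i<j<k<l$ with $i,k$ in one block and $j,l$ in another.

**Lemma 4.1.** *Suppose that every block of a non-crossing partition of $X\subseteq\{1,\dots,N\}$ lies in one residue class modulo $t$. Then there are at least $|X|-(N-1)/t$ blocks.*

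*Proof.* Consider the real intervals $[i,j]$ between consecutive elements of a block. Their number is $|X|$ minus the number of blocks. Their lengths are multiples of $t$, and any two are nested or have disjoint interiors.

From each interval remove the maximal intervals of the family properly contained in it. The remaining length is a multiple of $t$. It is positive, because no two intervals have the same left end. The remainders have disjoint interiors and lie in $[1,N]$, so there are at most $(N-1)/t$ intervals. □

Let $1\le t\le n\le m_1,m_2$. For each *colour* $c\in\{1,\dots,t\}$, let $n_c,p_c,q_c$ count the integers congruent to $c$ modulo $t$ in $[1,n]$, $[1,m_1]$, $[1,m_2]$, respectively. Different colours use disjoint sets of variables.

Fix a colour and write $k=n_c$, $a=p_c-n_c$, $b=q_c-n_c$. Put
$$Y_i=\{y_1,\dots,y_i\},\qquad Z_i=\{z_1,\dots,z_i\},\qquad A_j=\{x_{j-1},x_j\}\quad(1\le j\le k),$$
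with $Y_0=Z_0=\emptyset$. Then enlarge $A_1$ by $Y_a$ and $A_k$ by $Z_b$. The sequences
$$(Y_1,\dots,Y_a,A_1,\dots,A_k)\qquad\text{and}\qquad(Z_1,\dots,Z_b,A_k,\dots,A_1)$$
have the same formal ratio, with numerator $A_1,\dots,A_k$ and denominator $\emptyset,\{x_1\},\dots,\{x_{k-1}\}$.

The structure $\mathcal P$ has $m_1$ positions, numbered from the left. Those congruent to $c$ are filled, from left to right, with the first sequence of colour $c$. The structure $\mathcal Q$ has $m_2$ positions, numbered *from the right*. Those congruent to $c$ are filled, from left to right, with the second sequence. The two structures are equivalent and have reduced length $n$.

**Example 4.2.** If $m_1=m_2=n$, then $\mathcal P$ lists the links of $t$ independent Markov chains in rotation, and $\mathcal Q$ is $\mathcal P$ read backwards. Both are reduced, and each column has two variables.

**Lemma 4.3.** *The structures just constructed satisfy*
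$$d_{\rm op}(\mathcal P,\mathcal Q)\ge3(m_1+m_2-n)-\frac{m_1+m_2}{t}-2t-1.$$

*Proof.* Fix a conversion. Call a box transposition *proper* if it is not also constant, and count all constant transpositions as cycles. We follow columns as individual objects, so equal sets may be different columns. The three kinds of steps are counted separately.

*Reductions and extensions.* No $Y_i$ is a column of $\mathcal Q$, and no $Z_i$ is a column of $\mathcal P$. So the number of these steps is at least
$$m_1+m_2-2n. \tag{4.1}$$

*Proper box transpositions.* Let $\Gamma$ be the graph on all columns that ever appear, with one edge for each proper box transposition.

Suppose that such a step exchanges $A$ with its right neighbour $B$. Then $R(A)$ meets $B$. So $A$ is a non-trivial set, and by Assertion 2.2 it lies within a column of $\mathcal P$. The same holds for $B$ if it is a non-trivial column. Otherwise $B=S(B)\subseteq R(A)\cup S(A)=A$. In either case all variables of $A\cup B$ have one colour. Thus no component of $\Gamma$ contains columns of $\mathcal P$ or $\mathcal Q$ of two different colours.

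For a component $C$, form a formal ratio from the currently present columns of $C$ and their current $S$-parts. No step changes this ratio:

- a cycle changes no $S$-part;
- a proper box transposition exchanges two $S$-parts within one component;
- a trivial column cancels against its own $S$-part and affects no other.

Represent each column of $\mathcal P$, and each column of $\mathcal Q$, by an undirected edge between that set and its $S$-part in the respective structure. The edges of colour $c$ form the polygon
$$\emptyset,\ Y_1,\dots,Y_a,\ A_1,\{x_1\},A_2,\dots,\{x_{k-1}\},A_k,\ Z_b,\dots,Z_1,\ \emptyset,$$
which may consist of two parallel edges. The ratio of $C$ is the same at the start and at the end, so each vertex meets an even number of edges whose columns lie in $C$. Hence $C$ contains all columns of the polygon or none.

It follows that exactly $t$ components meet $\mathcal P$ or $\mathcal Q$, one for each colour. The component of colour $c$ contains at least $p_c+q_c-n_c$ different sets. So the number of proper box transpositions is at least
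$$m_1+m_2-n-t. \tag{4.2}$$

*Cycles.* Let $L$ be their number. Draw the successive structures on horizontal lines in a rectangle, one point for each column, with $\mathcal P$ on the top side and $\mathcal Q$ on the bottom side. Join the two points of a column on consecutive lines by a segment, but omit the segment of the traveller in every cycle. Two segments then cross exactly at a proper box transposition.

If the $L$ omitted connections were restored without creating intersections, the connected pieces of the drawing would correspond to the components of $\Gamma$. Omitting a connection creates at most one new piece. So the $m_1+m_2$ boundary points lie in at most $t+L$ pieces, and boundary points in one piece have one colour.

Label the top points $1,\dots,m_1$ from left to right. Label the bottom points $M+1,\dots,M+m_2$ from right to left, where $M=t\lceil m_1/t\rceil$. The labels increase around the boundary, and each is congruent to its colour modulo $t$. Disjoint paths in a rectangle cannot join alternating pairs of boundary points, so the pieces induce a non-crossing partition of the labels. Since $M<m_1+t$, Lemma 4.1 gives
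$$L\ge m_1+m_2-\frac{m_1+m_2}{t}-1-t. \tag{4.3}$$

Adding (4.1), (4.2) and (4.3) proves the lemma. □

### 4.2. Nested groups

We turn to $d_{\rm tr}$. A *group* in a structure is a family of columns
$$G_s=C\cup\{a_{s-1},a_s\},\qquad s=1,\dots,r,$$
whose distinct *link variables* $a_0,\dots,a_r$ lie neither in $C$ nor in any other column. Its *natural order* is $G_1,\dots,G_r$.

**Lemma 4.4.** *Suppose that a group occurs in natural order in $\mathcal P$ and in reverse order in $\mathcal Q$, not necessarily at consecutive positions. In any conversion of $\mathcal P$ into $\mathcal Q$ by transpositions:*

1. *the sets $C\cup\{a_s\}$, $0<s<r$, are at all times the $S$-parts of the members other than the leftmost one;*
2. *each member is at some time the leftmost member.*

*Proof.* These $r-1$ sets are $S$-parts in $\mathcal P$, hence in every structure of the conversion. Each contains a link variable, so it can only be the $S$-part of a member other than the leftmost one. This proves (1).

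In particular, the two leftmost members always share a link variable, so their indices differ by one. A transposition can change the leftmost member only by exchanging these two. The index of the leftmost member therefore passes from $1$ to $r$ in steps of $\pm1$. □

Choose $r_0,\dots,r_h$ as in (3.1). Take groups $\mathcal G',\mathcal G'',\mathcal G_1,\dots,\mathcal G_h$ with sizes $\lceil r_0/2\rceil,\lfloor r_0/2\rfloor,r_1,\dots,r_h$. Their sets $C$ are, respectively,
$$\{v'\},\quad\{v''\},\quad\{v',v'',v_1\},\quad\{v_1,v_2\},\ \dots,\ \{v_{h-1},v_h\}.$$

*Level $0$* is the sequence that takes columns alternately from $\mathcal G'$ and $\mathcal G''$, each in natural order, starting with $\mathcal G'$. For $i\ge1$, *level $i$* is $\mathcal G_i$ in natural order. The *leaders* are the first two columns of level $0$ and the first column of each other level.

The structure $\mathcal P$ lists the leaders of levels $0,1,\dots,h$, and then the remaining columns of levels $h,h-1,\dots,0$. The order within each level is kept. The structure $\mathcal Q$ is built by the same rule after every level has been reversed, which in general changes the leaders.

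In both structures the leftmost members of the groups have $S$-parts
$$\emptyset,\quad\emptyset,\quad\{v',v''\},\quad\{v_1\},\ \dots,\ \{v_{h-1}\}, \tag{4.4}$$
and the other $S$-parts are those of Lemma 4.4(1). So $\mathcal P$ and $\mathcal Q$ are equivalent. They are reduced, since each column contains two link variables and no $S$-part does.

**Lemma 4.5.** *These structures satisfy $d_{\rm tr}(\mathcal P,\mathcal Q)\ge\Phi$.*

*Proof.* Consider any structure in a conversion. By Lemma 4.4(1), the leftmost members of the groups have the $S$-parts (4.4) in some order. Only columns of $\mathcal G_1$ contain $\{v',v''\}$. For $i\ge2$, only columns of $\mathcal G_{i-1}$ and $\mathcal G_i$ contain $v_{i-1}$. By induction, the leftmost member of $\mathcal G_1$ has $S$-part $\{v',v''\}$, and that of $\mathcal G_i$ has $S$-part $\{v_{i-1}\}$.

These variables must occur earlier, and they can do so only in the preceding level. Consequently, the leftmost member of each group always precedes all columns of higher levels.

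Let $A$ lie in level $i$ and $X$ in level $j>i$. By Lemma 4.4(2), $A$ precedes $X$ at some time. If $A$ is not a leader in $\mathcal P$, it starts to the right of $X$, so the two are exchanged before that time. If $A$ is not a leader in $\mathcal Q$, they are exchanged after that time. Summing over $A$, the column $X$ takes part in at least $2(r_0-2)$ exchanges with level $0$, and in at least $2(r_i-1)$ exchanges with level $i$ for $1\le i<j$.

Finally, two columns of the same level have opposite orders in $\mathcal P$ and $\mathcal Q$, so they are exchanged at least once. The total is (3.1). □

**Example 4.6.** For $(r_0,r_1)=(5,1)$, write the groups as $\{A_1,A_2,A_3\}$, $\{B_1,B_2\}$ and $\{X\}$. Then
$$\mathcal P=(A_1,B_1,X,A_2,B_2,A_3),\qquad\mathcal Q=(A_3,B_2,X,A_2,B_1,A_1).$$
Fourteen of the fifteen pairs are inverted. The remaining pair, $X$ and $A_2$, must be exchanged twice, so sixteen transpositions are needed.

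### 4.3. Vertex covers

The next construction leaves a choice of which pairs to exchange twice. Take a graph with edge set $E\ne\emptyset$, all degrees equal to $2$ or $3$, and minimum vertex cover size $\tau$. For each edge $e=\{u,v\}$ introduce the columns
$$A_{ej}=\{x_{eu},x_{ev},a_{e,j-1},a_{ej}\}\quad(1\le j\le4),\qquad X_{eu}=\{x_{eu},y_{eu}\},\qquad X_{ev}=\{x_{ev},y_{ev}\}.$$
For each vertex $u$ introduce $V_u=\{z_u\}\cup\{y_{eu}:e\ni u\}$. Let $N$ be the number of all these columns. Let $\mathcal D$ be a sequence of $k=3N^2$ further columns, each consisting of one new variable.

The structure $\mathcal P$ lists all $A_{e1}$, then all $X_{eu}$, then all $V_u$, then $\mathcal D$, and finally $A_{e2},A_{e3},A_{e4}$ for each $e$. To obtain $\mathcal Q$, replace every $A_{ej}$ by $A_{e,5-j}$.

In both structures the $S$-parts are the empty set, $|E|+k$ times, and the sets
$$\{x_{eu},x_{ev},a_{ej}\}\ \ (1\le j\le3),\qquad\{x_{eu}\},\qquad V_u\setminus\{z_u\}, \tag{4.5}$$
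once each. So the structures are reduced and equivalent.

**Lemma 4.7.** *These structures satisfy $d_{\rm tr}(\mathcal P,\mathcal Q)\le k(4|E|+2\tau+1)$. From any conversion by $\ell$ transpositions one can compute, in polynomial time, a vertex cover $C$ with $k(4|E|+2|C|)\le\ell$.*

*Proof.* Take a minimum vertex cover, and for each edge $e$ choose an end $u(e)$ in it. Let $v(e)$ be the other end. Define two sequences:

- $\mathcal H$ lists all $X_{e,v(e)}$, and then the $V_u$ with $u$ outside the cover;
- $\mathcal M$ lists all $A_{e1}$, then all $X_{e,u(e)}$, and then the $V_u$ with $u$ in the cover.

In $\mathcal{HM}$, the columns $X_{e,v(e)}$, $A_{e1}$, $X_{e,u(e)}$ have $S$-parts $\emptyset$, $\{x_{e,v(e)}\}$, $\{x_{e,u(e)}\}$, and each $V_u$ follows all $X_{eu}$. So $\mathcal{HM}$ is equivalent to the part of $\mathcal P$ before $\mathcal D$. By Lemma 3.6 it can be reached in at most $N^2$ steps. Then move $\mathcal D$ across $\mathcal M$ by $k(2|E|+\tau)$ constant transpositions.

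Do the same in $\mathcal Q$, with $A_{e4}$ in place of $A_{e1}$. The two results have the common head $\mathcal{HD}$, so at most $N^2$ further steps connect them. The total is at most $2k(2|E|+\tau)+3N^2$, which proves the first statement.

Now consider any conversion. Two facts hold throughout it.

- (a) $V_u$ follows every $X_{eu}$. Indeed, no other column contains $V_u\setminus\{z_u\}$, so this set is the $S$-part of $V_u$.
- (b) For $e=\{u,v\}$, the leftmost $A_{ej}$ precedes $X_{eu}$ or $X_{ev}$. Otherwise its $S$-part would be $\{x_{eu},x_{ev}\}$, which is not listed in (4.5).

Choose $D\in\mathcal D$ that takes part in at most $\ell/k$ exchanges with columns outside $\mathcal D$. Each $A_{e1}$ and each $A_{e4}$ is exchanged with $D$ at least once. Let $\mathcal Z$ consist of the other columns outside $\mathcal D$ that are ever exchanged with $D$. Each of them starts and ends on the same side of $D$, so it is exchanged with $D$ at least twice.

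Call an edge $e$ *expensive* if $A_{e2},A_{e3}\in\mathcal Z$. If $e$ is not expensive, one of these two columns always stays to the right of $D$. By Lemma 4.4 it is at some time leftmost in its group. At that time, by (a) and (b), both $X_{eu}$ and $V_u$ are to the right of $D$ for some end $u$ of $e$. Hence $X_{eu},V_u\in\mathcal Z$.

Let $C$ consist of all $u$ with $V_u\in\mathcal Z$, together with one end of each expensive edge. It is a vertex cover. Besides the columns $V_u$, the set $\mathcal Z$ contains at least two columns for each expensive edge and at least one for each other edge. Thus $|\mathcal Z|\ge|E|+|C|$, and
$$\ell/k\ge2|E|+2|\mathcal Z|\ge4|E|+2|C|.\qquad\square$$

## 5. Solution of the distance problem

The first theorem concerns the operations and the way of counting used in [10].

**Theorem 5.1.** *For all $1\le n\le m_1,m_2$ there are equivalent structures with lengths $m_1,m_2$ and reduced length $n$ such that*
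$$d_{\rm op}\ge\Big(3-\frac7{\sqrt n}\Big)(m_1+m_2-n).$$
*For every $n\ge1$ there are equivalent reduced structures with $n$ columns, each of two variables, such that $d_{\rm op}\ge3n-4\sqrt n-3$.*

*Proof.* Apply Lemma 4.3 with $t=\lceil\sqrt n\,\rceil$, and put $B=m_1+m_2-n$. Since $m_1+m_2\le2B$, we obtain
$$d_{\rm op}\ge3B-\frac{2B}{\sqrt n}-2\sqrt n-3.$$
The first statement follows from $B\ge n$. The second is the case $m_1=m_2=n$ of Example 4.2. □

**Theorem 5.2.** *For every $n\ge2$, the maximum of $d_{\rm tr}$ over pairs of equivalent reduced structures with $n$ columns is*
$$n^2-n-1-\sum_{k=1}^{n-2}\lceil2\sqrt k\,\rceil\;=\;n^2-\tfrac43n^{3/2}+O(n).$$
*It is attained with columns of at most five variables. For any such pair, a conversion within this bound can be found in polynomial time.*

*Proof.* Lemma 3.6 gives the upper bound $g(n)$ and the algorithm. Lemma 4.5, applied to sizes maximizing (3.1), gives a pair at distance at least $g(n)$. Lemma 3.7 evaluates $g(n)$, and the asymptotic form follows from $\sum_{k\le n}\sqrt k=\frac23n^{3/2}+O(\sqrt n)$. □

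For $n=2,\dots,8$ the values are $1,3,6,10,16,23,32$. So Example 4.6 has the fewest columns among pairs at distance greater than $\binom n2$.

**Theorem 5.3.** *Given equivalent reduced structures $\mathcal P,\mathcal Q$ and an integer $\ell$, it is NP-complete to decide whether $d_{\rm tr}(\mathcal P,\mathcal Q)\le\ell$. Unless P = NP, there is $\varepsilon>0$ such that no polynomial-time algorithm always finds a conversion by at most $(1+\varepsilon)\,d_{\rm tr}(\mathcal P,\mathcal Q)$ transpositions. Both statements hold even for columns of at most four variables.*

*Proof.* The problem is in NP because $d_{\rm tr}\le n^2$ by Lemma 3.6.

For graphs of maximum degree three, vertex cover is NP-complete [5] and has no polynomial-time approximation scheme unless P = NP [1]. We may assume that all degrees are $2$ or $3$: repeatedly delete isolated vertices, and put the neighbour of a leaf into the cover and delete it. The construction of Section 4.3 then has polynomial size, and its columns have at most four variables. By Lemma 4.7,
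$$\tau\le s\iff d_{\rm tr}(\mathcal P,\mathcal Q)\le k(4|E|+2s+1).$$
This proves NP-completeness.

By the same lemma, a conversion within the factor $1+\varepsilon$ yields a cover $C$ with
$$2(|C|-\tau)-1\le\varepsilon(4|E|+2\tau+1)\le15\varepsilon\tau,$$
where we used $|E|\le3\tau$ and $\tau\ge1$. If $|C|>\tau$, the left side is at least $|C|-\tau$. Hence $|C|\le(1+15\varepsilon)\tau$, and for small $\varepsilon$ this contradicts [1] unless P = NP. □

## Conclusions

In the worst case, the conversion of [10] is optimal to first order in both measures. Its factor $3$ cannot be lowered, even for independent Markov chains and with trivial columns allowed. Its $(n-1)^2$ transpositions can be reduced by $\frac43n^{3/2}+O(n)$ and by no more, as long as only transpositions are used. Some equivalent structures require almost every pair of columns to be exchanged at least twice, and minimizing the number of transpositions is NP-hard.

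Two questions remain open. The first is the exact worst case of $d_{\rm op}$ for reduced structures, which lies between $3n-4\sqrt n-3$ and $3n$. The second concerns the mixed measure in which every transposition is counted and extensions and reductions are also allowed. The lower bound of Theorem 5.2 and the hardness results of Theorem 5.3 do not cover that measure.
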